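\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\sgn{\operatorname{sgn}}
\let\eps\varepsilon
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{Remark}{Remark}

\title{Periodic optimal trajectories for reversible control problems with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the long-run average of
\[\ell(x(t),\dot x(t))+g(x(t))\int_0^{+\infty}K(s)\,g(x(t-s))\,ds,\qquad x(t)\in\R^d,\]
where $g$ is Lipschitz and $\ell$ is coercive, convex and even in the velocity. Constraints are allowed, and no convexity or symmetry in $x$ is required. For a nonnegative integrable kernel with a finite third moment, we prove that all these problems, in all dimensions, have a periodic optimal trajectory if and only if
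\[K(s)=e^{-\delta s}\psi(s),\quad\mbox{with $\delta>0$ and $\psi$ a Bernstein function.}\]
The existence part extends to symmetric matrix kernels, with a finite first moment, whose Hankel operator has at most one positive eigenvalue. We apply it to a scalar linear state equation with negative feedback through a kernel of the above form, a quadratic control cost and any continuous superquadratic state cost. The vanishing discount limit of the normalized value function is then attained by a periodic control.
\end{abstract}

\section{Introduction}

Memory is one of the standard explanations for oscillations in optimally controlled systems. Without it, the optimal trajectories of an autonomous problem with one state variable are monotone, see R.~Hartl \cite{hartl}. With it they may cycle, as in the growth models of P.~Asea and P.~Zak \cite{az} and of H.~\"Ozbay, H.~Sa\u{g}lam and M.~Y\"uksel \cite{osy}. The usual tools for detecting such cycles are Hopf bifurcation and the frequency test of S.~Bittanti, G.~Fronza and G.~Guardabassi \cite{bfg}; we refer to F.~Colonius \cite{col} for retarded systems. These tools are local. They can show that a cycle does better than a steady state, but not that it does as well as every other trajectory.

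G.~Carlier and R.~Tahraoui \cite{ct} took the global point of view of dynamic programming for the state equation
\begin{equation}\label{ctstate}
\dot x(t)=F\Big(x(t),u(t),\int_0^{+\infty}A(s)x(t-s)\,ds\Big),
\end{equation}
and characterized the discounted value function by a Hamilton-Jacobi-Bellman equation in infinite dimensions. They also observed that the problem becomes two-dimensional when $x$ is scalar and $A$ is an exponential. In the plane, periodic controls suffice for long-run optimization under natural assumptions, by a theorem of Z.~Artstein and I.~Bright \cite{ab} (see also \cite{bright}). This reduction extends to exponential polynomials, at the price of a higher dimension (see \cite{ft,lr}), but not to general kernels. One may therefore ask for which kernels the optimality of periodic controls survives.

We answer this question for reversible problems with a bilinear memory term. These consist in minimizing the long-run average of
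\begin{equation}\label{cost}
L_x(t):=\ell(x(t),\dot x(t))+g(x(t))\cdot\int_0^{+\infty}K(s)\,g(x(t-s))\,ds,
\end{equation}
where $g$ is Lipschitz and $\ell$ is coercive, convex in the velocity, and satisfies $\ell(x,-q)=\ell(x,q)$. Constant trajectories are counted as periodic. Our main result (Theorem \ref{main}) is that, for a nonzero scalar kernel $K\geq0$ with $\int(1+s^3)K<+\infty$, the following properties are equivalent:
\begin{itemize}
\item every such problem, in every dimension, has a periodic optimal trajectory;
\item the Hankel operator with kernel $K(s+s')$ has only one positive eigenvalue;
\item $e^{\delta s}K(s)$ is a Bernstein function for some $\delta>0$.
\end{itemize}
For instance, the gamma kernel $s^{p-1}e^{-\delta s}$ has these properties exactly when $1\leq p\leq2$. For $1<p<2$ its Hankel operator has infinite rank, so that the memory is not carried by finitely many linear statistics of the past. On the other hand, the sum of two distinct decaying exponentials does not have these properties, although its rank is two. What decides the matter is thus the signature of the operator, and not its rank.

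The existence part (Theorem \ref{per}) holds for signed and symmetric matrix kernels with a finite first moment and at most one positive eigenvalue. This lets us treat an equation of the form \eqref{ctstate} which is not itself reversible:
\begin{equation}\label{plant}
\dot x(t)=-ax(t)-\int_0^{+\infty}A(s)x(t-s)\,ds+u(t),\qquad x(t),\,u(t)\in\R,
\end{equation}
with running cost $u^2/2+W(x)$. If $a\geq0$ and $e^{\delta s}A(s)$ is a Bernstein function, a periodic control is optimal in the long run for every continuous superquadratic $W$ (Theorem \ref{planthm}). The necessity part uses an example with constraints in $\R^4$, and we do not claim necessity within the smaller class \eqref{plant}.

The closest earlier results come from the theory of pattern formation. Periodic minimizers of scalar second order Lagrangians were obtained by A.~Leizarowitz and V.~Mizel \cite{lm}; see also S.~M\"uller \cite{mu} and, for their symmetry, V.~Mizel, L.~Peletier and W.~Troy \cite{mpt}. A.~Giuliani, J.~Lebowitz and E.~Lieb treated completely monotone kernels for scalar problems with an even potential \cite{gll1}, using reflection positivity \cite{fils}, and for signals taking two values \cite{gll2}. Our existence proof is a version of reflection positivity in which one direction of the wrong sign is tolerated. That direction is removed by a suitable choice of the reflection time. The idea of choosing a reflection by a continuity argument goes back to the symmetry results of O.~Lopes \cite{lopes}, extended to nonlocal energies by O.~Lopes and M.~Mari\c{s} \cite{lopesmaris}. For the count of positive eigenvalues of Hankel operators with gamma kernels, see D.~Yafaev \cite{yaf}. To our knowledge, neither the periodicity criterion nor its converse was known.

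Section \ref{s2} sets up the long-run problem and introduces the index of a kernel. The reflection inequality is proved in Section \ref{s3}, and the existence of periodic optimal trajectories in Section \ref{s4}. Section \ref{s5} contains the converse, and Section \ref{s6} some further remarks.

\section{Assumptions and preliminaries}\label{s2}

\subsection{The long-run problem}

Given positive integers $d$ and $m$, we make the following assumptions.
\begin{itemize}
\item {\bf(H1)} $\ell:\R^d\times\R^d\to\R\cup\{+\infty\}$ is lower semicontinuous, not identically $+\infty$, and convex and even in its second argument. Moreover
\[\ell(x,q)\geq c_0|q|^2+\theta(|x|),\]
where $c_0>0$, $\theta$ is continuous and $\theta(r)/r^2\to+\infty$ as $r\to+\infty$.
\item {\bf(H2)} $g:\R^d\to\R^m$ is Lipschitz.
\item {\bf(H3)} $K$ is a measurable function on $(0,+\infty)$ with values in the symmetric $m\times m$ matrices, and $\int(1+s)|K(s)|\,ds<+\infty$.
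\end{itemize}
For the converse we will need the stronger assumption {\bf(H3')}: $m=1$, $K\geq0$, $K\not\equiv0$ and $\int(1+s^3)K(s)\,ds<+\infty$.

We equip $C(\R,\R^d)$ with the topology of locally uniform convergence.

\begin{defi}
A \emph{process} is a translation invariant probability measure $\mu$ on $C(\R,\R^d)$, carried by locally absolutely continuous paths, such that $\E_\mu\int_0^1\ell(x,\dot x)\,dt<+\infty$. We set
\[J(\mu):=\E_\mu\int_0^1L_x(t)\,dt,\qquad c:=\inf_\mu J(\mu),\]
and call $\mu$ \emph{optimal} if $J(\mu)=c$.
\end{defi}

A periodic trajectory of finite cost, with a uniformly distributed phase, is a process. Its mean cost is therefore at least $c$, and we call it optimal if equality holds. The next proposition is standard. It shows in particular that $c$ is also a lower bound for trajectories which are not stationary.

\begin{prop}\label{exist}
Assume {\bf(H1)}--{\bf(H3)}. Then $c$ is finite, optimal processes exist, and almost all their ergodic components are optimal. If $x_\lambda$, $\lambda>0$, are trajectories on $[0,+\infty)$ with a common initial point and a common bounded past, then
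\[\liminf_{\lambda\to0^+}\ \lambda\int_0^{+\infty}e^{-\lambda t}L_{x_\lambda}(t)\,dt\geq c,\]
the integral being set to $+\infty$ when that of $e^{-\lambda t}\ell$ is infinite.
\end{prop}

\begin{proof}
Since $\ell(x,0)\leq\ell(x,q)$, some constant trajectory has a finite cost. By the Cauchy-Schwarz inequality, the mean of the memory term is bounded in absolute value by $C(1+\E|x(0)|^2)$. Hence $c$ is finite, and the means of $|\dot x|^2$ and $\theta(|x|)$ are bounded along a minimizing sequence. This sequence is therefore tight, and $|x|^2$ is uniformly integrable. The memory term then passes to the limit along a subsequence. The functional $x\mapsto\int_0^1\ell(x,\dot x)$ is bounded below and lower semicontinuous, by the theorem of Tonelli and Ioffe \cite{ioffe}. Thus the limit is optimal. The claim on ergodic components follows from the linearity of $J$.

For the last assertion, take a sequence $\lambda\to0$ along which the normalized costs are bounded above. The discounted means of $|\dot x_\lambda|^2$ and $\theta(|x_\lambda|)$ are then bounded, and replacing the past by the constant $x_\lambda(0)$ changes the normalized cost by $o(1)$. The argument above applies to the measures
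\begin{equation}\label{occ}
\mu_\lambda:=\lambda\int_0^{+\infty}e^{-\lambda t}\,\delta_{x_\lambda(t+\cdot)}\,dt,
\end{equation}
whose limit points are translation invariant.
\end{proof}

\subsection{The index of a kernel}

The past and the future interact through the symmetric bilinear form
\[Q(z,w):=\int_0^{+\infty}z(s)\cdot\Gamma w(s)\,ds,\qquad \Gamma w(s):=\int_0^{+\infty}K(s+s')w(s')\,ds'.\]
We write $Q(z):=Q(z,z)$. Since $K$ is integrable, the Hankel operator $\Gamma$ is compact and self-adjoint on $L^2:=L^2((0,+\infty),\R^m)$.

\begin{defi}
The \emph{index} $\kappa(K)$ is the number of positive eigenvalues of $\Gamma$, counted with multiplicity.
\end{defi}

Equivalently, $\kappa(K)$ is the supremum of the dimensions of the subspaces of $C_c^\infty((0,+\infty),\R^m)$ on which $Q$ is positive definite. Under {\bf(H3)}, the function $s\mapsto\int_s^{+\infty}|K|$ belongs to $L^2$, so that $\Gamma$ maps $L^2$ into $L^1$. In particular, eigenfunctions with nonzero eigenvalues are integrable.

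A \emph{Bernstein function} is a function of the form
\begin{equation}\label{bern}
\psi(s)=\psi_0+\psi_1s+\int_{(0,+\infty)}(1-e^{-rs})\,d\nu(r),
\end{equation}
with $\psi_0,\psi_1\geq0$, $\nu\geq0$ and $\int\min(1,r)\,d\nu<+\infty$. We use two classical facts (see \cite[Chapter 4]{bcr} and \cite[Chapters 3 and 4]{ssv}). First, finite pointwise limits of Bernstein functions on $(0,+\infty)$ are Bernstein functions. Second, a continuous $\psi:[0,+\infty)\to[0,+\infty)$ is a Bernstein function if and only if $\sum f_if_j\psi(s_i+s_j)\leq0$ for all finite families with $s_i\geq0$ and $\sum f_i=0$. Laplace transforms are denoted by a hat.

\begin{prop}\label{index}
Let $K\geq0$ be scalar, integrable and nonzero. Then $\kappa(K)\geq1$, with equality if and only if $K(s)=e^{-\delta s}\psi(s)$ a.e., for some $\delta>0$ and some Bernstein function $\psi$.
\end{prop}

\begin{proof}
The form $Q$ is positive on the indicator function of a long interval $(0,T)$, so $\kappa(K)\geq1$. If $K=e^{-\delta s}\psi$ and $\hat f(\delta)=0$, then \eqref{bern} gives $Q(f)=-\int\hat f(\delta+r)^2d\nu(r)\leq0$. Hence $\kappa(K)=1$.

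Conversely, let $\kappa(K)=1$, and assume first that $K$ is continuous on $[0,+\infty)$. By approximation, $Q$ has at most one positive direction on finite sums $f=\sum f_i\delta_{s_i}$ of Dirac masses. With two masses, this gives $K(s+s')^2\geq K(2s)K(2s')$, so that $K$ is log-concave. Let $T$ increase to the right end of the interval $\{K>0\}$. Then, for $s>0$,
\[K(T+s)/K(T)\to e^{-\delta s}\quad\mbox{for some }\delta\in(0,+\infty].\]

We claim that $Q(f)\leq0$ whenever $K(T)>0$ and $Q(f,\delta_T)=0$. Otherwise $Q$ would be nonpositive on the $Q$-orthogonal complement of $f$, which contains $\delta_T$. Since $Q(\delta_T)\geq0$, the Cauchy-Schwarz inequality would make $\delta_T$ orthogonal to this complement, as well as to $f$. This contradicts $Q(\delta_T,\delta_0)=K(T)>0$.

Adjusting the mass at $0$ and passing to the limit in $T$, we find that $Q(f)\leq0$ whenever $\sum f_ie^{-\delta s_i}=0$, with the convention $e^{-\delta\cdot0}=1$. If $\delta=+\infty$, this gives $K(2s)\leq0$ for all $s>0$, which is false. So $\delta$ is finite, and $e^{\delta s}K$ is a Bernstein function.

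In general, we apply this to $K_\eps(s):=\iint K(s+r+r')j_\eps(r)j_\eps(r')\,dr\,dr'$, where $j_\eps\geq0$ is a mollifier supported in $(0,\eps)$. This kernel has index one, since its form is $Q(j_\eps*f)$. The corresponding $\delta$ equals $\sup\{p:\int e^{ps}K<+\infty\}$, so it does not depend on $\eps$. The concave functions $e^{\delta s}K_\eps$ converge in $L^1_{\rm loc}$, hence pointwise on $(0,+\infty)$, and the result follows.
\end{proof}

\section{A reflection principle}\label{s3}

Given a path $x$, we denote its output by $\gamma:=g\circ x$ and we set, for $s>0$,
\[z_t^\pm(s):=\gamma(t\pm s),\qquad d_t:=z_t^+-z_t^-.\]
For any process, {\bf(H1)} and {\bf(H2)} give $\E\sup_{[0,1]}|\gamma|^2<+\infty$. Let
\[M_N(s):=1+\sup_{|t|\leq N}\big(|z_t^+(s)|+|z_t^-(s)|\big).\]
Taking expectations, we see that for any fixed $e\in L^1$, almost surely and for all $N$,
\begin{equation}\label{dom}
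\iint|K(s+s')|M_N(s)M_N(s')\,ds\,ds'+\int|e|M_N<+\infty.
\end{equation}
By dominated convergence, the quantities $Q(z_t^\pm)$, $Q(z_t^-,z_t^+)$ and $\int e\cdot d_t$ are then continuous in $t$, and they are the limits of their truncated versions.

For $t_1<t_2$, the \emph{fold} of $x$ on $[t_1,t_2]$ is the path which coincides with $x$ on $[t_1,t_2]$ and is symmetric about $t_1$ and about $t_2$. It has period $2(t_2-t_1)$. As $\ell$ is even in the velocity, it has a finite cost whenever $x$ does.

\begin{prop}\label{refl}
Assume {\bf(H1)}--{\bf(H3)}, and let $\mu$ be an ergodic optimal process. Then, almost surely, $Q(d_t)\geq0$ for every $t\in\R$.
\end{prop}

\begin{proof}
Let $1_T$ be the indicator function of $(0,T)$, and let
\[I_T:=\int_0^T\ell(x,\dot x)\,dt+\iint_{0<t'<t<T}\gamma(t)\cdot K(t-t')\gamma(t')\,dt'\,dt.\]
This quantity is unchanged when $x|_{[0,T]}$ is run backwards, and
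\begin{equation}\label{r1}
\int_0^TL_x=I_T+Q(z_0^-,1_Tz_0^+).
\end{equation}
The fold of $x$ on $[0,T]$ is made of copies of $x|_{[0,T]}$, run alternately forwards and backwards. To compute its cost, we distinguish the pairs of times lying in the same copy, in adjacent copies, or in other copies. The latter are at a distance at least $T$. Since the mean cost of the fold is at least $c$, we get
\begin{equation}\label{r2}
2cT\leq2I_T+Q(1_Tz_0^+)+Q(1_Tz_T^-)+R_T,
\end{equation}
where
\[R_T:=2\int_T^{+\infty}|K|\ \int_0^T|\gamma|^2.\]
By {\bf(H3)} and the ergodic theorem, $R_T\to0$ almost surely.

Suppose that $Q(d_0)\leq-10\eps$ with positive probability, for some $\eps>0$. We can then find a number $N>0$ and a set $B$ of positive measure such that, on $B$:
\begin{itemize}
\item $Q(d_0)\leq-10\eps$, and the oscillation of $Q(z_0^-)$ is at most $\eps$;
\item for $T\geq N$, one has $R_T\leq\eps$, and truncation by $1_T$ changes each of $Q(z_0^+)$, $Q(z_0^-)$ and $Q(z_0^-,z_0^+)$ by at most $\eps$.
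\end{itemize}
If $x\in B$, $x(T+\cdot)\in B$ and $T\geq N$, then \eqref{r1} and \eqref{r2} give
\[2\int_0^T(L_x-c)\geq2Q(z_0^-,z_0^+)-Q(z_0^+)-Q(z_0^-)-6\eps=-Q(d_0)-6\eps\geq4\eps.\]
By ergodicity, almost every path visits $B$ at times $t_0<t_1<\dots$ with $t_{j+1}-t_j\geq N$ and $t_j=O(j)$. Then $\int_{t_0}^{t_j}(L_x-c)\geq2\eps j$, whereas this integral is $o(j)$ because $J(\mu)=c$. Hence $Q(d_0)\geq0$ almost surely. We conclude by stationarity and continuity in $t$.
\end{proof}

\section{Optimality of periodic trajectories}\label{s4}

\subsection{Kernels of index at most one}

\begin{thm}\label{per}
Assume {\bf(H1)}--{\bf(H3)} and $\kappa(K)\leq1$. Then there exists an even periodic optimal trajectory. More precisely, for almost every path $x$ of any ergodic optimal process, there is a set $Z\subset\R$, unbounded in both directions, such that:
\begin{enumerate}
\item $\Gamma d_t=0$ for every $t\in Z$;
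\item for all $t_1<t_2$ in $Z$, the fold of $x$ on $[t_1,t_2]$ is optimal.
\end{enumerate}
\end{thm}

\begin{proof}
{\bf Step 1}: choice of the reflection times.

Let $\beta$ be the positive eigenvalue of $\Gamma$ and $e\in L^1\cap L^2$ a normalized eigenfunction. If $\kappa(K)=0$, take $\beta=0$ and $e=0$. The form
\[P(z):=\beta\Big(\int e\cdot z\Big)^2-Q(z)\]
is nonnegative on $L^2$. By \eqref{dom} and truncation, it is also nonnegative on the functions bounded by a multiple of some $M_N$.

The function $t\mapsto\int e\cdot d_t$ is continuous, stationary and ergodic. Its mean is zero, because $\E\gamma(t+s)=\E\gamma(t-s)$. So either it vanishes identically, or it takes both signs at arbitrarily large positive and negative times. In both cases its zero set $Z$ is unbounded in both directions.

For $t\in Z$, Proposition \ref{refl} gives $P(d_t)=-Q(d_t)\leq0$, so that $P(d_t)=0$. By the Cauchy-Schwarz inequality for $P$, we have $Q(d_t,f)=0$ for every bounded $f$ with compact support. Thus $\Gamma d_t=0$.

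\medskip
{\bf Step 2}: folding does not change the memory.

Let $t_1<t_2$ be in $Z$, let $T:=t_2-t_1$, and let $\tilde x$ be the fold of $x$ on $[t_1,t_2]$. Splitting the integrals at $T$, we have
\[\begin{split}
\Gamma z_{t_2}^-(s)&=\Gamma z_{t_1}^-(s+T)+\int_0^TK(s+r)\gamma(t_2-r)\,dr,\\
\Gamma z_{t_1}^+(s)&=\Gamma z_{t_2}^+(s+T)+\int_0^TK(s+r)\gamma(t_1+r)\,dr.
\end{split}\]
The same identities hold for $\tilde x$, with the same last terms. Moreover $\Gamma z^+_{t_i}=\Gamma z^-_{t_i}$ for both paths: by Step 1 for $x$, and by symmetry for $\tilde x$. The differences $D_i:=\Gamma z^\pm_{t_i}-\Gamma\tilde z^\pm_{t_i}$ therefore satisfy
\[D_2=D_1(\cdot+T),\qquad D_1=D_2(\cdot+T).\]
They are periodic, and integrable on $(0,+\infty)$ by \eqref{dom}, so they vanish.

Consequently the symmetrized cost
\[\overline L_x(t):=\ell(x(t),\dot x(t))+\frac12\,\gamma(t)\cdot\int_\R K(|s|)\gamma(t-s)\,ds\]
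is the same for $x$ and $\tilde x$, a.e. on $(t_1,t_2)$. Now $\overline L_{\tilde x}$ is symmetric about $t_2$ and has the same mean as $L_{\tilde x}$. Denoting this mean by $J(\tilde x)$, we obtain
\begin{equation}\label{excess}
\int_{t_1}^{t_2}(\overline L_x-c)=T\,(J(\tilde x)-c)\geq0.
\end{equation}

\medskip
{\bf Step 3}: equality holds in \eqref{excess}.

If not, there is an $N$ such that, with positive probability, the integral in \eqref{excess} is at least $1/N$ for some $t_1<t_2$ in $Z\cap[0,N]$. By ergodicity, this occurs in a family of disjoint intervals of positive density. The integral is nonnegative between any two points of $Z$, so $\int_0^t(\overline L_x-c)$ grows linearly as $t\to+\infty$ in $Z$. This is impossible, since $\overline L_x$ has mean $c$.

Finally, an ergodic optimal process exists by Proposition \ref{exist}, and a translate of any of these folds is even.
\end{proof}

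\begin{Remark}\label{inj}
Let $K=e^{-\delta s}\psi$, and assume that the support of the measure $\nu$ in \eqref{bern} has an accumulation point in $(0,+\infty)$. This holds for $\psi(s)=s^{p-1}$ with $1<p<2$. Then the output of \emph{every} ergodic optimal process is periodic. Indeed, $d_t$ has almost surely at most linear growth. Differentiating twice the identity $e^{\delta s}\Gamma d_t(s)=0$ gives
\[\int r^2e^{-rs}\,\hat d_t(\delta+r)\,d\nu(r)=0\quad\mbox{for all }s>0.\]
So the analytic function $\hat d_t(\delta+\cdot)$ vanishes on the support of $\nu$, and $d_t=0$. Thus $\gamma$ is symmetric about each point of $Z$.
\end{Remark}

\subsection{A state equation with memory}

We now consider equation \eqref{plant}, with initial conditions $x(0)=x_0$ and $x(-s)=z(s)$ for $s>0$, where $z\in L^2$. Its value function is
\[v_\lambda(x_0,z):=\inf_{u\in L^2_{\rm loc}}\int_0^{+\infty}e^{-\lambda t}\Big(\frac12u(t)^2+W(x(t))\Big)dt.\]
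This is a problem of the type studied in \cite{ct}, with coercivity in place of bounded controls and costs.

\begin{thm}\label{planthm}
Let $a\geq0$ and $A=e^{-\delta s}\psi$, with $\delta>0$ and $\psi$ given by \eqref{bern}. Let $W$ be continuous, with $W(x)/x^2\to+\infty$ as $|x|\to+\infty$.
\begin{enumerate}
\item There is a periodic solution $(x_*,u_*)$ of \eqref{plant} on $\R$, of period $T$ say, such that for all $(x_0,z)\in\R\times L^2$,
\[\lim_{\lambda\to0^+}\lambda v_\lambda(x_0,z)=\frac1T\int_0^T\Big(\frac12u_*^2+W(x_*)\Big)dt.\]
\item Assume also that the support of $\nu$ has an accumulation point in $(0,+\infty)$. Let $x_\lambda$ be trajectories from $(x_0,z)$ with cost $v_\lambda(x_0,z)+o(1/\lambda)$. Then, for every open set $\mathcal U\subset C(\R,\R)$ containing all the periodic optimal trajectories,
\[\lim_{\lambda\to0^+}\lambda\int_0^{+\infty}e^{-\lambda t}\,1_{\mathcal U}\big(x_\lambda(t+\cdot)\big)\,dt=1,\]
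where $x_\lambda$ is extended by $x_0$ to negative times.
\end{enumerate}
\end{thm}

\begin{proof}
Let $x$ be stationary with $\E(x^2+\dot x^2)<+\infty$, and let $u:=\dot x+ax+A*x$. We have
\[\E[x\dot x]=0,\qquad\E[\dot x\,(A*x)]=-\E\big[x\,(A(0)x+A'*x)\big].\]
Expanding $u^2$, we see that the mean of $u^2/2+W(x)$ is the mean of \eqref{cost}, with $g(x)=x$ and
\[\begin{split}
\ell(x,q)&=\frac12q^2+\Big(\frac{a^2}2-A(0)\Big)x^2+W(x),\\
K(s)&=aA(s)-A'(s)+\int_0^{+\infty}A(r)A(s+r)\,dr.
\end{split}\]
These data satisfy {\bf(H1)}--{\bf(H3)}.

The operator $f\mapsto af-f'+\int A(r)f(\cdot+r)\,dr$ multiplies $e^{-ps}$ by
\[D(p):=p+a+\hat A(p),\]
which is positive for $p>0$. Applying this operator to $A$ and using \eqref{bern}, we get
\[e^{\delta s}K(s)=\psi_0D(\delta)+\psi_1\big(sD(\delta)-D'(\delta)\big)+\int\big(D(\delta)-D(\delta+r)e^{-rs}\big)\,d\nu(r).\]
For $f\in C_c^\infty(0,+\infty)$ with $\hat f(\delta)=0$, it follows that
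\[Q(f)=-\int D(\delta+r)\,\hat f(\delta+r)^2\,d\nu(r)\leq0.\]
Hence $\kappa(K)\leq1$. Theorem \ref{per} provides a periodic trajectory $x_*$ of mean cost $c$, and \eqref{plant} defines $u_*$.

From $(x_0,z)$, we may join $x_*$ in unit time and then follow it. The control which does so differs from $u_*$ by a term tending to $0$ as $t\to+\infty$. This gives $\limsup\lambda v_\lambda\leq c$.

Now let $x_\lambda$ have cost $v_\lambda+o(1/\lambda)$. The discounted means of $u^2$ and $W(x_\lambda)$ are bounded, and by \eqref{plant} so are those of $\dot x_\lambda^2$. The measures \eqref{occ} are therefore tight along any sequence $\lambda\to0$. The mean of $u^2/2+W$ is lower semicontinuous along such a sequence: this is clear if $A$ is truncated to a bounded interval, and a distant truncation changes $u$ by a uniformly small amount in mean square. So $\lambda v_\lambda\to c$, and every limit point of \eqref{occ} is an optimal process. This proves the first claim.

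Under the additional assumption, Remark \ref{inj} applies with $D(\delta+r)\,d\nu$ in place of $d\nu$. As $\gamma=x$, every optimal process is carried by periodic optimal trajectories. It gives full measure to the open set $\mathcal U$, and the second claim follows.
\end{proof}

\begin{Remark}
The trajectory $x_*$ need not be constant. Suppose that $|D(i\omega)|^2<\beta<D(0)^2$ for some $\omega>0$ and some $\beta$. This can be arranged by multiplying any $A\not\equiv0$ by a large constant. For $W(x)=x^4-\beta x^2/2$, every steady state has a nonnegative cost, while a small multiple of $\cos\omega t$ has a negative one.
\end{Remark}

\section{Kernels of higher index}\label{s5}

\subsection{Preliminaries}

In this section we assume {\bf(H3')} and $\kappa(K)\geq2$, and we construct a problem with no periodic optimal trajectory. A shuttle moves back and forth at full speed along a long track with two lanes, which merge near the two ends. The memory makes it slightly cheaper to change lanes at every turn. Doing so rotates a hidden angle by an amount incommensurable with $2\pi$.

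Since $\kappa(K)\geq2$, there is $h\in C_c^\infty(0,+\infty)$ such that
\begin{equation}\label{h}
Q(h)>0,\qquad Q(1,h)=0,
\end{equation}
where $1$ is the constant function. Set $m_0:=\int K$ and
\[k(t):=\frac12\int_0^{+\infty}(s-|t|)_+K(s)\,ds.\]
For $s>0$, set also $n(s):=-k'(s)=\frac12\int_s^{+\infty}K$ and $k_1(s):=\int_s^{+\infty}k$. These functions are nonnegative and, by {\bf(H3')}, integrable. We fix $r\geq1$ and $\rho\in(0,1/5)$ such that
\[\operatorname{supp}h\subset(3\rho,r),\qquad16m_0\rho\leq k(0).\]
Three more parameters will be chosen, in this order: $\eta>0$ small, $\eps>0$ small and $H$ large. Constants denoted by $C$ do not depend on them.

The state is $x=(\xi,y,\zeta)\in\R\times\R\times\mathbb C$, and $b:=H-|\xi|$ is the signed distance to the end of the track. Let
\[\chi(b):=\min\Big(1,\frac{(b-\rho)_+}\rho\Big),\qquad
w(b):=\begin{cases}-b&\mbox{if }b\leq\rho/2,\\ b-\rho&\mbox{if }\rho/2\leq b\leq\rho,\\0&\mbox{if }b\geq\rho,\end{cases}\]
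and define $\varpi$ by $\varpi\int\chi(H-|\xi|)\,d\xi=1$. We impose the constraints
\begin{equation}\label{constr}
b\geq-1,\quad|y|=\chi(b),\quad|\zeta|=1,\quad|\dot\xi|\leq1,\quad|\dot y|\leq1/\rho,\quad\dot\zeta=i\varpi y\dot\xi\,\zeta.
\end{equation}
In the region $b>\rho$, the sign $\sigma$ of $y$ is called the \emph{lane}. It can only change when $b\leq\rho$. Along a trajectory, the bound on $\dot y$ follows from the other constraints. When \eqref{constr} holds, we set
\[g(x):=\xi+\eps y\,h(b),\qquad\ell(x,\dot x):=\eta w(b)-m_0\,g(x)^2+\int_\R k.\]
Otherwise $\ell:=+\infty$, and $g$ is extended as a Lipschitz function. Then {\bf(H1)} and {\bf(H2)} hold. The cost does not depend on $\zeta$, and it is invariant under the symmetry $(\xi,y)\mapsto(-\xi,-y)$. We also note that $|\dot\gamma-\dot\xi|\leq C\eps\,1_{\{b\leq r\}}$.

For a periodic $\gamma$, the mean of $\gamma\,(K*\gamma)-m_0\gamma^2$ is equal to that of
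\[-\frac12\int_0^{+\infty}K(s)(\gamma(t)-\gamma(t-s))^2ds,\]
and hence to that of $-\dot\gamma\,(k*\dot\gamma)$. So, whenever $(\xi,y)$ is $T$-periodic,
\begin{equation}\label{energy}
\mathcal E:=\int_0^T(\eta w(b)-c)\,dt+\int_0^T\!\!\int_\R k(t-t')\big(1-\dot\gamma(t)\dot\gamma(t')\big)\,dt'\,dt\ \geq\ 0,
\end{equation}
with equality if the trajectory is optimal. The periodicity of $\zeta$ is not needed here, since a uniformly distributed angle yields a process. We may thus ignore $\zeta$ when building competitors.

For $v\in L^\infty(\R)$, let
\[I(v):=2\int_0^{+\infty}\!\!\int_0^{+\infty}n(s+s')\big(1+v(-s)v(s')\big)\,ds\,ds'.\]
This quantity measures how far the velocity $v$ is from a sharp turn at time $0$.

\begin{lem}\label{turn}
For every $\vartheta>0$ there is $\iota>0$ such that, if $|v|\leq1$ and $I(v)\leq\iota$, then for one of the two signs
\[\int_\R|v(s)\mp\sgn s|\,(n+k_1)(|s|)\,ds\leq\vartheta.\]
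\end{lem}

\begin{proof}
Let $S\leq+\infty$ be the upper end of the support of $K$. The functions $n$ and $k_1$ are positive on $(0,S)$ and vanish beyond $S$. Suppose that $|v_j|\leq1$, $I(v_j)\to0$ and $v_j\to v$ weakly-$*$. The two factors in $I$ depend on separate variables, so $I(v)=0$. Hence $v(-s)v(s')=-1$ a.e. on $\{s+s'<S\}$, that is, $v=\pm\sgn$ on $(-S,S)$. Since $|v_j|\leq1$, the convergence on this interval is strong in $L^1_{\rm loc}$, and the result follows.
\end{proof}

\subsection{The shape of a periodic optimal trajectory}

\begin{lem}\label{shape}
Let $\eta$ be small, then $\eps$ small, and then $H$ large. Every periodic optimal trajectory consists of crossings of the region $\{b>\rho\}$ at unit speed, separated by turns of the form $b(t)=a+|t-t_0|$, with $|a|\leq\rho$.
\end{lem}

\begin{proof}
Let $x$ be optimal and $T$-periodic.

\medskip
{\bf Step 1}: $0\leq c\leq C/H$, and $x$ enters the region $\{b>r\}$.

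The upper bound follows from \eqref{energy}, applied to the motion at unit speed between $-H$ and $H$.

If $b(t)\leq r$, the constraint $b\geq-1$ prevents $\dot\xi$ from being identically $1$ or identically $-1$ on $J_t:=[t-r-2,t+r+2]$. By weak-$*$ compactness, the integral of $k(s-s')(1-\dot\xi(s)\dot\xi(s'))$ over $J_t\times J_t$ is then bounded below by a positive constant depending only on $K$ and $r$. Let $\tau$ be the time spent in $\{b\leq r\}$ during one period. Integrating over these times $t$ and using $\mathcal E=0$, we get
\[cT\geq(c_1-\eta-C\eps)\,\tau\geq c_1\tau/2,\]
where $c_1>0$ depends only on $K$ and $r$. Hence $c\geq0$, and $\tau<T$ for large $H$.

\medskip
{\bf Step 2}: a necessary condition.

Call $t$ \emph{irregular} if $\xi$ is not affine with slope $\pm1$ near $t$. We claim that, if $t$ is irregular and $b(t)\neq\rho$, then
\begin{equation}\label{phi}
\varphi(t):=\eta w(b(t))-c+I\big(\dot\gamma(t+\cdot)\big)\leq0.
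\end{equation}
The function $\varphi$ is continuous. Let $f$ be bounded and $T$-periodic, and reparametrize the trajectory so that $dt$ becomes $(1+\varsigma f(t))\,dt$. The measure $d\gamma$ is unchanged, and the distance between $t'$ and $t>t'$ increases by $\varsigma\int_{t'}^tf$. Since $\int_\R k=2\iint n(s+s')\,ds\,ds'$, the derivative of $\mathcal E$ at $\varsigma=0$ is $\int_0^Tf\varphi$. The motion can be accelerated where $|\dot\xi|<1$, so $\varphi\leq0$ a.e. on that set. This proves \eqref{phi} if $\xi$ is monotone near $t$.

Otherwise there are $t_1<t_2$, arbitrarily close to $t$, at which $(\xi,y)$ takes the same value. Freezing the trajectory on $[t_1,t_2]$, in each period, changes $\mathcal E$ by $O((t_2-t_1)^2)$, because $\gamma(t_1)=\gamma(t_2)$ and $k*\dot\gamma$ is Lipschitz. Deleting the pause so created then changes $\mathcal E$ by $-(t_2-t_1)(\varphi(t)+o(1))$. This gives \eqref{phi} again.

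\medskip
{\bf Step 3}: there is no irregular time in $\{b>\rho\}$.

At such a time $t_0$, \eqref{phi} gives $I(\dot\xi(t_0+\cdot))\leq C/H+C\eps$. By Lemma \ref{turn} and by symmetry, we may assume that
\begin{equation}\label{near}
\int_\R|\dot\gamma(t_0+s)-\sgn s|\,(n+k_1)(|s|)\,ds\leq\vartheta,
\end{equation}
where $\vartheta$ tends to $0$ with $\eps$ and $1/H$.

We insert at $t_0$ a round trip at unit speed down to $\xi=-H$, returning in the same lane. We do this once every $N$ periods, and let $N\to+\infty$. In the limit, the change $\Delta\geq0$ of $\mathcal E$ does not involve the pairs of times which both precede, or both follow, the insertion. A time at distance $s$ from the insertion therefore enters $\Delta$ with a weight at most $Ck_1(s)$. So, up to an error $C\vartheta$, we may compute $\Delta$ as if $\dot\gamma$ were $-1$ before the insertion and $+1$ after it.

With this convention, the old and the new velocity both consist of a single sharp turn, apart from a term $O(\eps)$ on a set of bounded measure. The double integral in \eqref{energy} thus changes by $O(\eps)$. Since $c\geq0$, we obtain
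\[\Delta\leq2\eta\int_0^\rho w+C(\eps+\vartheta)=-\frac{\eta\rho^2}2+C(\eps+\vartheta)<0,\]
a contradiction. Every visit to $\{b>\rho\}$ is therefore a full crossing at unit speed.

\medskip
{\bf Step 4}: the turns.

Consider the time interval between two consecutive crossings, say near $\xi=-H$. Let $t_0$ minimize $\xi$ on it, and let $a:=b(t_0)\leq\rho$. If the interval is a single point, there is nothing to prove. Otherwise \eqref{phi} holds at $t_0$. Indeed, either $a<\rho$ and $t_0$ is irregular, or $\xi$ is constant on the interval and the acceleration argument of Step 2 applies. Since $I(\dot\gamma(t_0+\cdot))\geq-C\eps$ and $w\geq-1$, we find
\[\eta w(a)\leq C/H+C\eps,\qquad I(\dot\xi(t_0+\cdot))\leq\eta+C/H+C\eps.\]
The first inequality gives $a\geq-\rho/2$. The second gives \eqref{near}, with $\vartheta$ as small as we wish if $\eta$ is small. The sign is the one in \eqref{near}, because $\xi\geq\xi(t_0)$ on $[t_0-1,t_0+1]$.

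The gradient with respect to $\gamma$ of the double integral in \eqref{energy} is $\Theta:=2k'*\dot\gamma$. Since $2k'*\sgn=4k$, \eqref{near} gives $\Theta(t_0)\geq3k(0)$. The total variation of $k'$ is $2m_0$ and $|\dot\gamma|\leq2$, so $\Theta$ is $8m_0$-Lipschitz. Hence $\Theta\geq2k(0)$ on $J:=[t_0-2\rho,t_0+2\rho]$.

Let $\xi_*\leq\xi$ be the smallest $1$-Lipschitz function on $J$ with the same end values as $\xi$. For $0<\varsigma\leq1$, the path $\xi+\varsigma(\xi_*-\xi)$ is admissible with the same lanes, and $h(b)=0$ along it on $J$. It changes $\mathcal E$ by at most
\[-\varsigma\,(2k(0)-\eta)\int_J(\xi-\xi_*)+O(\varsigma^2).\]
For $\eta<k(0)$, optimality forces $\xi=\xi_*$ on $J$. As $t_0$ is a minimum point, $b(t)=a+|t-t_0|$ on $J$. This covers the whole turn, because $a+2\rho>\rho$.
\end{proof}

\subsection{Characterization theorem}

\begin{prop}\label{counter}
Assume {\bf(H3')} and $\kappa(K)\geq2$. For suitable $\eta$, $\eps$ and $H$, the problem constructed above has no periodic optimal trajectory.
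\end{prop}

\begin{proof}
Suppose that $x$ is periodic and optimal, so that Lemma \ref{shape} applies. During a crossing, the argument of $\zeta$ changes by the product of the lane and the direction of motion, which is $\pm1$. Over a period, these changes add up to an integer which is a multiple of $2\pi$, that is, to $0$. As the directions alternate, the lanes cannot always alternate. So there are $N\geq1$ turns per period at which the lane is kept. We call them \emph{defects}.

\medskip
{\bf Step 1}: the cost of a turn.

Below, $o(1)$ denotes a quantity which tends to $0$ as $H\to+\infty$, uniformly in the trajectory, for fixed $\eta$ and $\eps$. For a piece of trajectory on an interval $J$, let
\[E:=\int_J(\eta w(b)-c)\,dt+\iint_{J\times J}k(t-t')\big(1-\dot\gamma(t)\dot\gamma(t')\big)\,dt\,dt'.\]
When a crossing passes through $\xi=0$, the velocity $\dot\gamma$ is constant, equal to $1$ or $-1$, for a time $H-r$ on each side. If a periodic trajectory is cut at such points, $\mathcal E$ is therefore the sum of the values of $E$ on the pieces, up to an error $o(1)$ per cut.

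Consider the piece which goes from $\xi=0$ to $\xi=0$ through one turn at time $0$, with parameter $a$, entering in lane $\sigma$ and leaving in lane $\sigma'$. Let $j=1$ if the turn is near $-H$, and $j=-1$ if it is near $H$. Let $h_a:=h(a+\cdot)$. Then $\dot\gamma=j\sgn+\,\eps\dot f$, where
\[f(-s)=\sigma h_a(s),\qquad f(s)=\sigma'h_a(s),\qquad s>0.\]
We integrate by parts, using $(k*\sgn)'=2k$ and $k''=K/2$ on $(0,+\infty)$. This gives
\begin{equation}\label{turncost}
E=E_0+\eta\,\Omega(a)+j\eps(\sigma+\sigma')\,\alpha(a)+\eps^2\sigma\sigma'\,Q(h_a)+o(1),
\end{equation}
where $E_0$ does not depend on $(a,j,\sigma,\sigma')$, and
\[\Omega(a):=-2\int_0^aw\geq\frac{a^2}4,\qquad\alpha(a):=4\int_0^{+\infty}k\,h_a.\]
The term $2ca$, which comes from the length of the piece, is included in $o(1)$.

By \eqref{h}, we have $\alpha'(0)=4\int nh=2Q(1,h)=0$. Hence
\[|\alpha(a)-\alpha(0)|\leq Ca^2,\qquad|Q(h_a)-Q(h)|\leq C|a|.\]
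If $\eps$ is small compared with $\eta$, then
\[\frac{\eta a^2}4-C\eps a^2-C\eps^2|a|\geq-\frac{C\eps^4}\eta\geq-\eps^2Q(h).\]
By \eqref{turncost}, a defect in lane $\sigma$ thus satisfies
\begin{equation}\label{bad}
E\geq E_0+2j\sigma\eps\,\alpha(0)+o(1).
\end{equation}
On the other hand, a turn with $a=0$ and a change of lane, which we call a \emph{standard} turn, satisfies
\begin{equation}\label{good}
E=E_0-\eps^2Q(h)+o(1).
\end{equation}

\medskip
{\bf Step 2}: removal of the defects.

The defects divide a period into $N$ chains of crossings, and the lanes alternate inside each chain. A chain with an even number of crossings starts and ends at the same end of the track, in different lanes. A chain with an odd number starts and ends at opposite ends, in the same lane. In both cases, the values of $j\sigma$ at its two ends are opposite. So the terms $2j\sigma\eps\alpha(0)$ in \eqref{bad} add up to $0$ over the $N$ defects.

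We cut out the $N$ pieces containing the defects, and close up what remains of each chain as follows. An even chain is joined to itself by one standard turn. An odd chain is joined to its image under $(\xi,y)\mapsto(-\xi,-y)$ by two standard turns, and the resulting periodic path is given the weight $1/2$. With these weights, each remaining piece is counted once, and the $N$ defects are replaced by $N$ standard turns. Only $O(N)$ cuts are involved. We now add the inequalities \eqref{energy} for the new paths. Using \eqref{bad}, \eqref{good} and the fact that $\mathcal E=0$ for $x$, we get
\[0\leq N\big(-\eps^2Q(h)+o(1)\big).\]
This is false for large $H$.
\end{proof}

Combining Theorem \ref{per} with Propositions \ref{index} and \ref{counter}, we obtain the announced characterization.

\begin{thm}\label{main}
Let $K$ satisfy {\bf(H3')}. The following are equivalent:
\begin{enumerate}
\item for every $d$, and all $\ell$ and $g$ satisfying {\bf(H1)} and {\bf(H2)}, there is a periodic optimal trajectory;
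\item the same holds for $d=4$;
\item $\kappa(K)=1$;
\item $K(s)=e^{-\delta s}\psi(s)$ a.e., where $\delta>0$ and $\psi$ is a Bernstein function.
\end{enumerate}
\end{thm}

\section{Variants and concluding remarks}\label{s6}

\subsection{Examples}

A nonzero Bernstein function is positive, nondecreasing and concave on $(0,+\infty)$, which makes the last condition of Theorem \ref{main} easy to test. It holds for an exponential, for the convolution of two exponentials, and for $e^{-\delta s}\log(1+s)$. It holds for $s^{p-1}e^{-\delta s}$ if and only if $1\leq p\leq2$. It fails for every kernel with compact support and for the convolution of three or more exponentials. It also fails for every completely monotone kernel other than a single exponential. Thus, under {\bf(H3')}, the periodicity results of \cite{gll1,gll2} cannot be extended to all reversible problems.

\subsection{The number of frequencies}

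A finite index larger than one still limits the optimal behavior. The next argument uses the Borsuk-Ulam theorem, as M.~Mari\c{s} \cite{maris} did for minimizers under several constraints.

\begin{prop}
Assume {\bf(H1)}--{\bf(H3)}, and that $\Gamma$ is injective on bounded functions. Suppose that an ergodic optimal process has the output $\gamma(t)=U(\phi+t\omega)$, where $\phi$ is uniformly distributed on the torus $\mathbb T^N$, the components of $\omega$ are rationally independent, and $U$ is continuous, even, and has no nonzero period in $\mathbb T^N$. Then $N\leq\kappa(K)$.
\end{prop}

\begin{proof}
Let $d^\phi(s):=U(\phi+s\omega)-U(\phi-s\omega)$. This function is odd in $\phi$. By Proposition \ref{refl} and continuity, $Q(d^\phi)\geq0$ for all $\phi$. If $N>\kappa(K)$, the Borsuk-Ulam theorem gives a point $\phi$, on a small sphere around $0$, such that $d^\phi$ is orthogonal to all the eigenfunctions with positive eigenvalues. As in Step 1 of the proof of Theorem \ref{per}, we get $\Gamma d^\phi=0$, so that $d^\phi=0$. Since $\R\omega$ is dense and $U$ is even, $2\phi$ is then a period of $U$, a contradiction.
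\end{proof}

\subsection{Open questions}

Our results concern the long-run average and the vanishing discount limit. Reflection does not preserve the weight $e^{-\lambda t}$, and we claim nothing for a fixed positive discount rate. We do not know whether the third moment in {\bf(H3')} can be dropped. Nor do we know the exact class of kernels for which the first conclusion of Theorem \ref{planthm} holds.

\end{document}
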